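# Contextual Convex Simulation Optimization: Minimax Rates for Every Condition Number and Order of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual simulation optimization, a budget of $\Gamma$ simulation runs is spent offline to learn a good decision for every value of a $d$-dimensional covariate. Existing analyses of the "optimize then predict" (OTP) approach show that smoothness can bring the optimality gap close to $\Gamma^{-1}$, but they treat the condition number $\kappa$ as a constant. We determine the minimax gap jointly in $\Gamma$ and $\kappa$, including $\kappa=\infty$. For convex objectives with $m+1$ bounded derivatives, observed through noisy gradients, it is

$$
\min\Big\{\Gamma^{-\frac{2}{d+4}},\ \ (\kappa/\Gamma)^{\frac{2}{d+2}},\ \ \kappa\,(\kappa^{d/2}/\Gamma)^{\frac{2m}{2m+d}}\Big\}.
$$

The lower bound covers all adaptive algorithms and needs only logarithmically many decision variables. An OTP algorithm with an adaptive design attains it up to logarithms in every decision dimension, outside one intermediate range that arises for $m\ge4$. In that range we lose a factor polynomial in the decision dimension, and we prove that a dimension-free match is impossible in general. Thus higher-order smoothness gives no worst-case benefit until the budget is of order $\kappa^{2+d/2}$, and without strong convexity it never does. The lower bound rests on a smooth convex program whose solution follows the iterates of the tent map.

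## 1. Introduction

A simulation model is often used to make the same decision many times under changing conditions. If the conditions are summarized by a covariate $x\in\mathbb R^d$, the problem is

$$
V(x)=\min_{\theta\in\Theta}f(\theta;x),\qquad f(\theta;x)=\mathbb E[F(\theta;x)],\tag{1}
$$

where $\Theta\subset\mathbb R^q$ and $F$ is the simulation output. When there is no time to simulate after $x$ is revealed, all runs must be made in advance (Hong and Jiang 2019).

Two approaches have been developed. "Predict then optimize" (PTO) fits a surrogate of $f$ and minimizes it online. For continuous decisions, Fan et al. (2026) bound its optimality gap at a rate whose exponent deteriorates with $q+d$. "Optimize then predict" (OTP) solves (1) at $n$ covariates, with $T$ runs each, and smooths the solutions.

Lin, Luo and Hong (2025) analyze OTP with inexact solutions when $f$ is strongly convex in $\theta$ and jointly $C^{m+1}$. With $\Gamma=nT$, they obtain a gap of order $\Gamma^{-2/(d+2)}$ for nearest neighbors and $\Gamma^{-1+d/(2m)}$ for kernel ridge regression. The latter rate suggests that enough smoothness removes the curse of dimensionality.

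That conclusion passes through the implicit function theorem, whose constants blow up as the strong convexity modulus $\mu$ tends to zero. Nearly substitutable resources and light regularization both make $\mu$ small, and for a merely convex problem the argument gives nothing. This leaves two questions. (1) *How much strong convexity is needed before smoothness reduces the budget?* (2) *For a given $\mu$, what are the best possible convergence rate and sample allocation?* We answer them as follows.

First, we prove a lower bound for all algorithms, with constants independent of $\mu$. We construct a uniformly smooth convex problem, affine in $x$, whose solution visits about $\mu^{-d/2}$ well-separated regions of the decision space. Each region has to be simulated separately.

Second, we give an OTP algorithm that matches this bound, uniformly over the covariate, outside one intermediate range of accuracies. It learns a covering of the covariate space by cells adapted to the curvature of $V$, and interpolates inexact solutions in each cell.

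Third, we match the bound in the remaining range by local surrogates, at a cost polynomial in $q$. We also show that some dependence on $q$ is necessary there when $m$ and $d$ are large.

Several earlier results are close to ours. For fixed $\mu$, the exponent $2m/(2m+d)$ is that of nonparametric regression (Stone 1982); our contribution is the joint dependence on $\mu$ and $\Gamma$. Lower bounds without covariates appear in Nemirovski and Yudin (1983) and Du and Hong (2026). The counts $\varepsilon^{-1/2}$ and $\varepsilon^{-d/2}$ are familiar from approximate solution paths (Giesen et al. 2012, Blechschmidt et al. 2015, Ndiaye et al. 2019). Those works count grid points, which does not limit methods that exploit smoothness. Indeed, Dong et al. (2025) need far fewer gradient calls for a fixed smooth, strongly convex problem.

We also borrow two ideas. Repeated folding underlies the constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017), and Mairal and Yu (2012) build Lasso paths with exponentially many pieces. These constructions are nonsmooth. Ours keeps derivatives of each order bounded and retains the largest possible order of curvature. Our count of cells adapts the Macbeath-region and polar-volume method of Arya et al. (2022).

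Section 2 states the model and the main theorem. Sections 3 and 4 prove the lower and upper bounds, and Section 5 concludes. Supporting proofs are in Appendices A–D.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear map. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $d$ and $m$. The notation $\tilde O(\cdot)$ also hides a power of $\log(1/\varepsilon)$.

## 2. The Minimax Framework

### 2.1. The Problem Class

Let $\Theta$ be the unit ball of $\mathbb R^q$. Online covariates lie in $\mathcal X=[-1,1]^d$. To avoid boundary effects, simulation is allowed on $\mathcal X^+=[-2,2]^d$.

**Assumption 1.** For an integer $m\ge1$, $f\in C^{m+1}(\Theta\times\mathcal X^+)$ and $\|D^lf\|\le1$ for $1\le l\le m+1$. Moreover, $\nabla^2_{\theta\theta}f\succeq\mu I$, where $\mu\ge0$.

With this normalization, the condition number of the class is $\kappa=1/\mu$.

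**Assumption 2.** A run at $(\theta,x)$ uses fresh independent randomness and returns a vector $G$ with mean $g(\theta;x)=\nabla_\theta f(\theta;x)$ and $\mathbb E\|G-g\|^2\le\sigma^2$, where $\sigma\ge1$.

**Assumption 3.** For each $x\in\mathcal X$, Problem (1) has a solution $\theta_*(x)$ with $\|\theta_*(x)\|\le1/2$.

These are quantitative versions of the smoothness, noise and interiority conditions of Lin, Luo and Hong (2025), except that $\mu=0$ is allowed. Noise of constant variance in each coordinate corresponds to $\sigma^2\asymp q$.

### 2.2. The Optimality Gap

An algorithm knows the parameters of the class. It makes at most $\Gamma$ runs, chosen adaptively and possibly at random, and returns a rule $\hat\theta:\mathcal X\to\Theta$. This includes both PTO and OTP.

Write $\Delta(\theta;x)=f(\theta;x)-V(x)$, and let $\nu$ be the uniform distribution on $\mathcal X$. Let $\Gamma_{\rm av}(\varepsilon)$ and $\Gamma_{\max}(\varepsilon)$ be the smallest budgets with which some algorithm guarantees, respectively,

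$$
\mathbb E\int\Delta(\hat\theta(x);x)\,\nu(dx)\le\varepsilon
\qquad\text{and}\qquad
\mathbb E\sup_{x\in\mathcal X}\Delta(\hat\theta(x);x)\le\varepsilon
$$

for every problem satisfying Assumptions 1–3. The budget needed for an expected gap of $\varepsilon$ at every fixed covariate lies between these two. Define

$$
\lambda=\max\{\mu,\varepsilon\},\qquad
\eta_*=\max\{\varepsilon,\lambda(\lambda\varepsilon)^{1/m}\},\qquad
n^*=\eta_*^{-d/2},\qquad
T^*=\frac{\sigma^2}{\lambda\varepsilon}.
$$

Multiplying $\varepsilon$ by a constant changes these quantities by at most constant factors. From now on, $0\le\mu\le c_0$ and $0<\varepsilon\le c_0$, for a sufficiently small $c_0=c_0(d,m)$.

**Theorem 1.**

*(a) If $q\ge2d\log_2(1/\lambda)$, then $\Gamma_{\max}(\varepsilon)\ge\Gamma_{\rm av}(\varepsilon)\ge c\,n^*T^*$.*

*(b) For every $q$, $\Gamma_{\max}(\varepsilon)=\tilde O(n^*T^*)$, unless*

$$
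m\ge4\qquad\text{and}\qquad\mu^{m-1}<\varepsilon<\mu^{(m+1)/(m-1)}.\tag{2}
$$

*In the range (2), $\Gamma_{\max}(\varepsilon)=\tilde O(q^Cn^*T^*)$.*

*(c) If $\varepsilon^{m-1}\ge\mu^{m+1}$, then $\Gamma_{\rm av}(\varepsilon)\le C\,n^*T^*$ for every $q$.*

For $\sigma=1$, solving $n^*T^*=\Gamma$ for $\varepsilon$ gives the formula in the abstract. For $\mu=0$, parts (a) and (c) give $\Gamma_{\rm av}(\varepsilon)\asymp\sigma^2\varepsilon^{-2-d/2}$, whatever the value of $m$.

## 3. The Impact of Weak Curvature

### 3.1. Folding the Optimal-Solution Function

The tent map $\tau(a)=2|a|-1$ preserves the uniform distribution on $[-1,1]$. Its $k$th iterate $\tau^k$ is affine, with slope $\pm2^k$, on each dyadic interval of length $2^{1-k}$. We first express one application of $\tau$ as a stationarity condition.

Let $\phi$ be the convolution of $\max\{s,0\}^2/2$ with an even $C^\infty$ probability density supported in $[-1,1]$. Then $\phi$ is convex, $\phi'(s)=0$ for $s\le-1$, and $\phi'(s)=s$ for $s\ge1$. Each derivative of order at least two is bounded. For $0<\alpha\le1/8$, define

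$$
h_\alpha(a,b)=\frac{1-\alpha}{8}(b+1)^2-\frac{a^2}{2}+\frac{\alpha^3}{4}\big[\phi(s_+)+\phi(s_-)\big],
\qquad s_\pm=\frac{\pm2a-(1-\alpha)(b+1)}{\alpha^2}.
$$

**Lemma 1.**

*(i) $\nabla^2h_\alpha\succeq\operatorname{diag}(-1,(1-\alpha)/4)$.*

*(ii) If $|a|\ge\alpha$, then $\nabla h_\alpha(a,\tau(a))=0$.*

*(iii) If $|a|\le1$ and $\partial_bh_\alpha(a,b)=0$, then $|b|\le1$.*

*Proof.* Part (i) follows from the convexity of $\phi$. By symmetry, take $a\ge0$. We have

$$
\partial_ah_\alpha=-a+\frac\alpha2[\phi'(s_+)-\phi'(s_-)],\qquad
\partial_bh_\alpha=\frac{1-\alpha}{4}\big[b+1-\alpha\phi'(s_+)-\alpha\phi'(s_-)\big].
$$

If $a\ge\alpha$ and $b+1=2a$, then $s_+=2a/\alpha\ge1$ and $s_-\le-1$, so both derivatives vanish.

For (iii), $\partial_bh_\alpha$ is strictly increasing in $b$ and is nonpositive at $b=-1$. At $b=1$ we have $s_+\le2/\alpha$ and $s_-\le-1$, so it is nonnegative. ∎

Thus $h_\alpha$ consumes one unit of curvature in $a$ and returns almost a quarter of a unit in $b$, which moves twice as fast. Curvature times squared speed is almost conserved. If the losses $\alpha$ are summable, the step can be repeated any number of times.

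**Proposition 1.** *Let $\rho=1/(6\sqrt d)$. There is $c_1=c_1(d,m)\in(0,1]$ with the following property. For every $k\ge1$, there are a smooth function $\Phi(u;x)$ of $u\in\mathbb R^{d(2k+1)}$, affine in $x$, and a set $E\subset\mathcal X$ with $\nu(E)\ge(3/4)^d$, such that:*

*(i) On $\{\|u\|\le1\}\times\mathcal X^+$, we have $\nabla^2_{uu}\Phi\succeq c_14^{-k}I$ and $\|D^l\Phi\|\le1/4$ for $1\le l\le m+1$.*

*(ii) For $x\in\mathcal X$, the minimizer satisfies $\|u_*(x)\|\le1/4$.*

*(iii) For $x,x'\in E$,*

$$
\|u_*(x)-u_*(x')\|\ge\rho\min\{1/2,\ 2^k\|x-x'\|\}.
$$

*If $x$ and $x'$ also lie in the same dyadic cube of side $2^{1-k}$, this distance is at most $2^k\|x-x'\|$.*

*Proof.* *Step 1: one covariate.* For $0\le j<k$, set

$$
\alpha_j=\frac1{16}\Big[\frac1{(j+1)^2}+\frac1{(k-j)^2}\Big],\qquad
\beta_0=1,\qquad\beta_{j+1}=\frac{(1-\alpha_j)^2}{4}\beta_j,
$$

and put $\alpha_k=1$. Then $\sum_{j<k}\alpha_j\le1/4$, and hence $4^{-j}/2\le\beta_j\le4^{-j}$. For $v\in\mathbb R^{k+1}$, define

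$$
P(v;t)=\tfrac12v_0^2-tv_0+\sum_{j<k}(1-\alpha_j)\beta_j\,h_{\alpha_j}(v_j,v_{j+1}).
$$

Lemma 1(i) gives $\nabla_v^2P\succeq\operatorname{diag}(\alpha_j\beta_j)_{j\le k}$. Let

$$
E_1=\{t\in[-1,1]:|\tau^j(t)|\ge\alpha_j\text{ for all }j<k\}.
$$

This set has uniform probability at least $3/4$. By Lemma 1(ii), the minimizer of $P$ for $t\in E_1$ is $v_j=\tau^j(t)$.

For every $t\in[-1,1]$, the minimizer has $|v_j|\le1$ for all $j$. Otherwise, let $j$ be the first index with $|v_j|>1$. The tent orbit of $v_j$ stays outside $[-1,1]$. By Lemma 1(ii) and strict convexity, the later coordinates equal this orbit. Stationarity in $v_j$ then reduces to $v_0=t$ if $j=0$, and to $\partial_bh_{\alpha_{j-1}}(v_{j-1},v_j)=0$ otherwise. The first is impossible, and the second contradicts Lemma 1(iii).

*Step 2: separating the folds.* Take $d$ copies $v=(v^1,\dots,v^d)$ and set $E=E_1^d$. A maximal $1/2$-separated subset of the unit ball of $\mathbb R^{dk}$ has at least $2^{dk}$ points. Assign a different such point $z_b$ to each sign pattern $b\in\{\pm1\}^{dk}$.

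Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

$$
Z(v)=\sum_bz_b\prod_{i\le d}\prod_{j<k}\chi(b^i_jv^i_j/\alpha_j).
$$

The summands have disjoint supports, so $\|Z\|\le1$. For a direction $\dot v$, put

$$
Q=\sum_i\sum_{j\le k}\alpha_j\beta_j(\dot v^i_j)^2,\qquad
L=\sum_i\sum_{j<k}|\dot v^i_j|/\alpha_j.
$$

The product rule gives $\|D^lZ[\dot v,\dots,\dot v]\|\le CL^l$ for $l\le m+1$. By Cauchy–Schwarz and $\alpha_j^{-1}\le16(k-j)^2$,

$$
L^2\le Q\,d\sum_{j<k}\alpha_j^{-3}\beta_j^{-1}\le C4^kQ.
$$

Now define

$$
\Phi_0(v,z;x)=\sum_{i\le d}P(v^i;x_i)+\frac a2\,4^{-k}\|z-Z(v)\|^2.
$$

For $\|z\|\le1/\rho$ and a sufficiently small constant $a>0$, its second derivative in the direction $(\dot v,\dot z)$ is at least

$$
Q+a4^{-k}\big(\tfrac12\|\dot z\|^2-CL^2\big)\ \ge\ \tfrac12Q+\tfrac a2\,4^{-k}\|\dot z\|^2.\tag{3}
$$

The minimizer of $\Phi_0$ consists of the minimizers from Step 1 together with $z=Z(v)$.

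*Step 3: scaling.* Use the coordinates $u=\rho\big((\sqrt{\alpha_j}\,v^i_j)_{i,j},\,z\big)$. By (3), $\Phi_0$ is $c4^{-k}$-strongly convex on $\{\|u\|\le1\}$. Also $\|u_*(x)\|^2\le\rho^2(5d/4+1)\le1/16$, which is (ii).

Both $\alpha_j^{-1}$ and $\alpha_{j+1}^{-1}$ are at most $16(j+2)^2$. On the unit ball, the derivatives of orders $1,\dots,m+1$ of the $j$th summand of $P$ are therefore at most $C4^{-j}(j+2)^C$. Those of $\frac12v_0^2-tv_0$ are at most $C$, and those of the last term of $\Phi_0$ are at most $C4^{-k}k^C$. The total is bounded independently of $k$. Dividing $\Phi_0$ by a constant gives $\Phi$ and proves (i).

For $x\in E$, the minimizer has $z=z_b$, where $b$ is the sign pattern of $(\tau^j(x_i))_{i\le d,\,j<k}$. Points of $E$ in different dyadic cubes have different patterns, so their minimizers are at least $\rho/2$ apart. For points in the same cube,

$$
\|u_*(x)-u_*(x')\|^2=\rho^2\|x-x'\|^2\sum_{j\le k}\alpha_j4^j.
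$$

The sum lies between $4^k$ and $\frac54 4^k$, which proves (iii). ∎

### 3.2. The Lower Bound

We now hide independent signs along the folded solution surface and apply Assouad's method (Tsybakov 2009).

*Proof of Theorem 1(a).* Let $k$ be the largest integer with $c_14^{-k}\ge2\lambda$. Then $k\ge1$, $4^{-k}\asymp\lambda$ and $d(2k+1)<q$. Write $\theta=(u,w)$, where $w$ holds the remaining coordinates. Set

$$
r=\frac\rho{10}\sqrt{\eta_*/\lambda}=\frac\rho{10}\max\big\{\sqrt{\varepsilon/\lambda},\ (\lambda\varepsilon)^{1/(2m)}\big\}\le\frac\rho{10}.
$$

*Step 1: separated regions.* Partition $\mathcal X$ into congruent dyadic cubes with diameter in $(2^{-k}r/4,\,2^{-k}r/2]$. In at least a fraction $\nu(E)/2$ of these cubes, $E$ has relative measure at least $\nu(E)/2$. Choose a point of $E$ in each such cube. Keep a maximal family of these points with mutual distances at least $5\cdot2^{-k}r/\rho$.

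Each kept point excludes $O(1)$ others, so the family has size $n\asymp(2^k/r)^d\asymp n^*$. Let $u_i$ be the value of $u_*$ at the $i$th point, and let $E_i$ be the part of $E$ in its cube. By Proposition 1(iii),

$$
\nu(E_i)\ge c/n,\qquad\|u_i-u_j\|\ge5r\quad(i\ne j),\qquad\|u_*(x)-u_i\|\le r/2\quad(x\in E_i).
$$

*Step 2: the problems.* Fix a smooth $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The functions

$$
\psi_i(u,w)=w_1\,\psi\big(\|(u-u_i,w)\|^2/r^2\big)
$$

have disjoint supports. They satisfy $\|D^l\psi_i\|\le C_2r^{1-l}$ for $1\le l\le m+1$, with $C_2\ge1$. Take $\delta=c_2\sqrt{\lambda\varepsilon}$. By the definition of $r$, a small constant $c_2$ ensures

$$
C_2\delta\le\lambda r,\qquad C_2\delta\le r^m/4.\tag{4}
$$

For $\omega\in\{\pm1\}^n$, define

$$
f_\omega(u,w;x)=\Phi(u;x)+\lambda\|w\|^2-\delta\sum_i\omega_i\psi_i(u,w).
$$

By (4), $f_\omega$ is $\lambda$-strongly convex and satisfies Assumption 1. Its gradient at $(u_*(x),0)$ has norm at most $\lambda r$. Its minimizer is therefore within $r$ of that point, and Assumption 3 holds.

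For $x\in E_i$, consider the point with $u=u_*(x)$, $w_1=\omega_i\delta/(2\lambda)$ and all other coordinates zero. It lies in the open ball on which $\psi_i=w_1$. Hence it is stationary, and it is the minimizer. It follows that

$$
x\in E_i,\quad\omega_iw_1\le0\quad\Longrightarrow\quad\Delta(\theta;x)\ge\frac{\delta^2}{8\lambda}=\frac{c_2^2\varepsilon}{8}.\tag{5}
$$

*Step 3: the information in a run.* Let a run return the $\theta$-gradient of

$$
F=f_\omega-\frac{\sigma}{C_2}\,\zeta\sum_i\psi_i,\qquad\zeta\sim N(0,1).
$$

Assumption 2 holds. In the support of $\psi_i$, the output is a known function of $\delta\omega_i+\sigma\zeta/C_2$. Outside these supports, it does not depend on $\omega$.

Let $N_i$ count the runs in the support of $\psi_i$. By the chain rule, the Kullback–Leibler divergence between the laws of the data under $\omega$ and under $\omega$ with its $i$th sign flipped is at most $2C_2^2\delta^2\sigma^{-2}\,\mathbb E_\omega N_i$. Let $t_i$ be the corresponding total variation distance, averaged over uniform $\omega$. Since $\sum_iN_i\le\Gamma$, the inequalities of Pinsker and Jensen give

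$$
\frac1n\sum_it_i\le\Big(\frac{C_2^2\delta^2\Gamma}{\sigma^2n}\Big)^{1/2}\le\frac12
\qquad\text{whenever}\qquad\Gamma\le\frac{n\sigma^2}{4C_2^2\delta^2}\asymp n^*T^*.
$$

For $x\in E_i$, any rule has $\omega_i\hat w_1(x)\le0$ with probability at least $(1-t_i)/2$. By (5), its expected average gap is at least $c_3\varepsilon$ for some $\omega$, where $0<c_3\le1$. Applying this with $2\varepsilon/c_3$ in place of $\varepsilon$ completes the proof. ∎

**Remark 1.** In these problems the covariate enters only through a known bilinear term. The proof is unchanged if a run also reveals $F$ and all its derivatives in $(\theta,x)$ at the simulated point.

## 4. Optimal Sample Allocation and Convergence Rate

It suffices to obtain a gap of $C\varepsilon$ and then rescale $\varepsilon$. If $\mu<\varepsilon$, we add $\varepsilon\|\theta\|^2/2$ to $f$. This changes gaps by at most $\varepsilon/2$ and leaves the $x$-derivatives unchanged. We may thus assume that $f$ is $\lambda$-strongly convex and that $\mathbb E\|G\|^2\le5\sigma^2$. When $\mu<\varepsilon$, we use no other property of the dependence on $\theta$.

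Consider projected stochastic gradient descent (SGD) with step sizes $2/(\lambda(t+1))$ and linearly weighted averaging. By Lacoste-Julien et al. (2012), its output after $T$ runs satisfies

$$
\mathbb E\,\Delta(\bar\theta_T;x)\le\frac{10\sigma^2}{\lambda T}.\tag{6}
$$

In place of the smoothness of $\theta_*$, we use the convexity of

$$
W(x)=\|x\|^2-V(x).
$$

Indeed, $W(x)-\frac12\|x\|^2=\max_\theta\{\frac12\|x\|^2-f(\theta;x)\}$ is convex and $C$-Lipschitz on $\mathcal X^+$. Extend it to $\mathbb R^d$ with these two properties. Then $W$ is $1$-strongly convex on $\mathbb R^d$. Its second difference

$$
S_x(\xi)=W(x+\xi)+W(x-\xi)-2W(x)
$$

is convex and even in $\xi$, and $\|\xi\|^2\le S_x(\xi)\le\|\xi\|^2+C\|\xi\|$.

Second differences of $f(\theta;\cdot)$ are at most $\|\xi\|^2$ in absolute value. So, for $x\pm\xi\in\mathcal X^+$, there is $b\in[1,3]$ such that

$$
\Delta(\theta;x+\xi)+\Delta(\theta;x-\xi)=2\Delta(\theta;x)+S_x(\xi)-b\|\xi\|^2.\tag{7}
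$$

Since gaps are nonnegative,

$$
\Delta(\theta;x+\xi)\le2\Delta(\theta;x)+S_x(\xi).\tag{8}
$$

### 4.1. Nearest Neighbor

**Theorem 2.** *Under Assumptions 1 and 2, divide $\mathcal X$ into $n=N^d$ equal cubes, run $T$ steps of SGD at each center, and use that solution throughout the cube. The expected average gap is at most $20\sigma^2/(\lambda T)+Cn^{-2/d}$.*

*Proof.* Let $\ell=2/N$ be the side length. A displacement $\xi$ from a center $x$ to a point of its cube is a convex combination of the vectors $\pm d\ell\,\mathbf e_i$. Hence $S_x(\xi)\le\sum_iS_x(d\ell\,\mathbf e_i)$.

Along a line of $N$ centers in direction $\mathbf e_i$, the sum of $S_x(d\ell\,\mathbf e_i)$ telescopes to at most $2d$ increments of $W$ over distance $d\ell$. Each is $O(\ell)$. The average over centers is therefore $O(\ell/N)=O(\ell^2)$. Now apply (6) and (8). ∎

Taking $n\asymp\varepsilon^{-d/2}$ and $T\asymp T^*$ proves Theorem 1(c), because $\eta_*=\varepsilon$ when $\varepsilon^{m-1}\ge\mu^{m+1}$.

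### 4.2. Interpolation on an Adaptive Design

To control every covariate, and to use higher-order smoothness, we let the shape of the cells follow $W$. For a level $0<\eta\le1$, define the symmetric convex body

$$
M_x=\{\xi:S_x(\xi)\le\eta\}.
$$

It contains the ball of radius $c\eta$ and lies in the ball of radius $\sqrt\eta$. These bodies may be very thin, but few of them are needed.

**Lemma 2.** *Let $a=1/(192d)$. If $x_1,\dots,x_n\in\mathcal X$ satisfy $x_j\notin x_i+aM_{x_i}$ for all $i<j$, then $n\le C\eta^{-d/2}$.*

The bodies are unknown, but they can be learned from inexact solutions.

**Lemma 3.** *Let $x\in\mathcal X^+$, $0<e\le1$ and $0<p\le1/2$. With $O(\sigma^2(\lambda e)^{-1}\log^3(1/p))$ runs, either of the following can be done with probability at least $1-p$:*

*(i) find $\theta$ with $\Delta(\theta;x)\le e$;*

*(ii) for a given $\theta$, find $\hat\Delta$ with $|\hat\Delta-\Delta(\theta;x)|\le\frac12\Delta(\theta;x)+4e$.*

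**Lemma 4.** *Let $x\in\mathcal X$ and $e\le\eta$. With $O(\log(2/\eta))$ successful calls to Lemma 3, one can find a matrix $A_x$ such that $aM_x\subset A_x[-1,1]^d\subset M_x$.*

When $\eta$ is small compared with $\mu$, the solution is nearly a polynomial on each cell. Write $\|y\|_H^2=y^\top Hy$.

**Lemma 5.** *Suppose that Assumptions 1 and 3 hold with $m\ge2$ and $\mu>0$. There is a constant $s\in(0,1)$ with the following property. Let $\eta\le s^2\mu^2$ if $m\ge3$, and $\eta\le s^2\mu^3$ if $m=2$. Let $x_0\in\mathcal X$, $A[-1,1]^d\subset M_{x_0}$, and $H=\nabla^2_{\theta\theta}f(\theta_*(x_0);x_0)$.*

*(i) For each $K\ge1$, there is a polynomial map $\pi$, of degree less than $K$ in each variable, such that*

$$
\sup_{z\in[-1,1]^d}\|\theta_*(x_0+Az)-\pi(z)\|_H\le C\big(\eta^{m/2}\mu^{-(m+1)/2}+2^{-K}\big).
$$

*(ii) If $x\in x_0+M_{x_0}$ and $D=\|\theta-\theta_*(x)\|_H^2\le\eta$, then $\theta\in\Theta$ and $D/4\le\Delta(\theta;x)\le D$.*

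Lemmas 2–5 are proved in Appendices A–C. They lead to the following procedure.

> **Algorithm 1. OTP with an adaptive design** (parameters $\eta,e,K$)
>
> **The offline stage.** Fix a finite $\varepsilon$-net of $\mathcal X$. While some net point $x$ lies in no cell:
>
> - Compute $A_x$ by Lemma 4 and create the cell $x+A_x[-1,1]^d$.
> - Map the $K^d$ tensor Chebyshev nodes of $[-1,1]^d$ into the cell. At each, find a solution with gap at most $e$ by Lemma 3.
> - Store the polynomial that interpolates these solutions.
>
> **The online stage.** Round the observed covariate to the net. Evaluate the polynomial of a cell containing the rounded point, and project the result onto $\Theta$.

**Theorem 3.** *Under Assumptions 1–3, Algorithm 1 with suitable parameters achieves $\mathbb E\sup_x\Delta(\hat\theta(x);x)\le\varepsilon$ with a budget of*

$$
\tilde O\Big(T^*\max\big\{\varepsilon,\ \min\{\mu^2,\ \mu(\mu\varepsilon)^{1/m}\}\big\}^{-d/2}\Big).
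$$

*Proof.* Suppose first that every call to Lemma 3 succeeds. By Lemmas 2 and 4, at most $C\eta^{-d/2}$ cells are created. The number of calls is then at most

$$
N=C\eta^{-d/2}\big(K^d+\log(2/\eta)\big).
$$

Use failure probability $p=\varepsilon/N$, and stop with the zero rule if more than $N$ calls are requested. Gaps are at most $2$, so failures add at most $2\varepsilon$ to the expectation. Rounding adds at most $2\varepsilon$, because $\Delta(\theta;\cdot)$ is $2$-Lipschitz. It remains to bound the gap within a cell.

*Case 1: $\varepsilon\ge\min\{\mu^2,\mu(\mu\varepsilon)^{1/m}\}$.* Take $\eta=e=\varepsilon$ and $K=1$. Each cell uses the solution at its center, whose gap on the cell is at most $3\varepsilon$ by (8).

*Case 2: $\varepsilon<\min\{\mu^2,\mu(\mu\varepsilon)^{1/m}\}$.* Here $m\ge2$ and $\lambda=\mu$. Take

$$
e=\frac{\varepsilon}{\log(1/\varepsilon)},\qquad
\eta=s^2\min\{\mu^2,\mu(\mu e)^{1/m}\},\qquad
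K=\lceil\log_2(1/e)\rceil.
$$

If $m=2$, then $\varepsilon<\mu^3$ and so $\eta\le s^2\mu^3$. Thus Lemma 5 applies for every $m\ge2$, and the error in its part (i) is at most $C\sqrt e$.

We have $\eta\ge s^2\varepsilon/\sqrt{\log(1/\varepsilon)}>4e$. By Lemma 5(ii) and convexity, the solution at each node has error at most $2\sqrt e$ in the $H$-norm. The Lebesgue constant of tensor Chebyshev interpolation is at most $(C\log K)^d$. The squared $H$-norm error of the interpolant is therefore at most $C(\log K)^{2d}e$. For small $\varepsilon$, this is below $\min\{\eta,\varepsilon\}$, so Lemma 5(ii) bounds the gap by $\varepsilon$.

In both cases, multiplying $N$ by the cost in Lemma 3 gives the stated budget. ∎

The maximum in Theorem 3 equals $\eta_*$ if $\varepsilon^{m-1}\ge\mu^{m+1}$ or $\varepsilon\le\mu^{m-1}$. For $m\le3$, one of these always holds. This proves Theorem 1(b) outside the range (2).

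### 4.3. Local Surrogates

In the range (2), we approximate $g$ instead of $\theta_*$. We do so only near the graph of $\theta_*$, whose size is controlled by the following lemma. Its proof follows the device of Dudley (1974) for approximating convex bodies.

**Lemma 6.** *Let $\mu>0$ and $0<r\le1$. Any $r$-separated subset of $\{(\theta_*(x),x):x\in\mathcal X\}$ has at most $C(\mu r^2)^{-d/2}$ points.*

*Proof.* To a point $(\theta,x)$ of the graph, associate $y=2x-\nabla_xf(\theta;x)$. For two such points, strong convexity and Taylor's theorem in $x$ give

$$
\mu\|\theta-\theta'\|^2\le\Delta(\theta;x')+\Delta(\theta';x)\le\langle y-y',x-x'\rangle-\|x-x'\|^2.
$$

Hence $\|x-x'\|\le\|y-y'\|$, and then $\mu\|\theta-\theta'\|^2+\|x-x'\|^2\le\|y-y'\|^2$. The vectors $y$ are thus $\sqrt\mu\,r$-separated, and they lie in a bounded subset of $\mathbb R^d$. ∎

**Theorem 4.** *Under Assumptions 1 and 2, if $m\ge2$ and $\varepsilon^{m-1}\le\mu^{m+1}$, then $\mathbb E\sup_x\Delta(\hat\theta(x);x)\le\varepsilon$ is achievable with $\tilde O(q^Cn^*T^*)$ runs.*

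*Proof.* *Step 1: a local model.* Fix $(\bar\theta,x)\in\Theta\times\mathcal X$ and $r\le1$. Let $\mathcal B$ be the part of $\Theta\times\mathcal X^+$ within distance $r$ of this point. It contains the simplex with vertices $z_0=((1-r/2)\bar\theta,x)$ and $z_0+(r/2)\mathbf e_j$, $j\le q+d$. The barycentric coordinates $b_j$ of this simplex are $O(\sqrt q)$ on $\mathcal B$.

Use the $O(q^{m-1})$ nodes with $b_j=i_j/(m-1)$, where the nonnegative integers $i_j$ sum to $m-1$. They determine polynomials of degree $m-1$, with Lagrange basis

$$
\prod_j\ \prod_{0\le t<i_j}\frac{(m-1)b_j-t}{t+1}.
$$

The Lebesgue constant on $\mathcal B$ is therefore at most $\Lambda=Cq^{2m}$.

Put $\delta=\sqrt{\mu\varepsilon}$ and choose $r^m=\delta/(3\Lambda)$. Estimate $g$ at each node to accuracy $r^m$, using the mean estimator recalled in Appendix B, and let $\hat g$ be the interpolant. On $\mathcal B$, $g$ is within $r^m$ of its Taylor polynomial of degree $m-1$. Hence $\|\hat g-g\|\le(1+2\Lambda)r^m\le\delta$ on $\mathcal B$.

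*Step 2: certification.* Say that this model certifies $x'$ if there is $(\theta,x')\in\mathcal B$ such that $-\hat g(\theta;x')$ is within $\delta$ of the normal cone of $\Theta$ at $\theta$. Then $-g(\theta;x')$ is within $2\delta$ of that cone, and strong convexity gives $\Delta(\theta;x')\le2\delta^2/\mu=2\varepsilon$. Conversely, the model certifies $x'$ whenever $(\theta_*(x'),x')\in\mathcal B$.

*Step 3: covering.* While a point $x$ of a fixed $\varepsilon$-net is uncertified, use Lemma 3 to find $\bar\theta$ with $\Delta(\bar\theta;x)\le\mu r^2/8$. Build a model at $(\bar\theta,x)$. Online, round the covariate to the net and return its certifying decision.

Since $\|\bar\theta-\theta_*(x)\|\le r/2$, the graph points at the selected covariates are $r/2$-separated. Here $\mu r^2\asymp q^{-4}\eta_*\ge q^{-4}\varepsilon$. By Lemma 6, at most $Cq^{2d}n^*$ models are built, and each costs $\tilde O(q^CT^*)$ runs. Failures and rounding are handled as in Theorem 3. ∎

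This completes the proof of Theorem 1.

### 4.4. Discussions

**4.4.1. Sample allocation.** Table 1 displays the three regimes. The last is absent when $m=1$, in which case the second covers all $\varepsilon\le\mu$.

**Table 1.** Optimal sample allocations and convergence rates for $\sigma=1$

| Accuracy | $n^*$ | $T^*$ | Gap at budget $\Gamma$ |
|---|---|---|---|
| $\varepsilon\ge\mu$ | $\varepsilon^{-d/2}$ | $\varepsilon^{-2}$ | $\Gamma^{-2/(d+4)}$ |
| $\mu^{\frac{m+1}{m-1}}\le\varepsilon\le\mu$ | $\varepsilon^{-d/2}$ | $\kappa/\varepsilon$ | $(\kappa/\Gamma)^{2/(d+2)}$ |
| $\varepsilon\le\mu^{\frac{m+1}{m-1}}$ | $\kappa^{d/2}(\kappa/\varepsilon)^{d/(2m)}$ | $\kappa/\varepsilon$ | $\kappa(\kappa^{d/2}/\Gamma)^{2m/(2m+d)}$ |

The first regime lasts until $\Gamma\asymp\kappa^{2+d/2}$. In the first two regimes, the nearest-neighbor rule is minimax optimal for the average gap, up to constants. Rates close to $\Gamma^{-1}$ appear only in the third regime, where they come with a factor close to $\kappa^{1+d/2}$. This is consistent with Lin, Luo and Hong (2025), whose results concern a fixed problem as $\Gamma\to\infty$.

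**4.4.2. Dimension of the decision.** Outside the range (2), the upper bounds depend on $q$ only through $\sigma^2$. The exception cannot be removed, as the next result shows. It is proved in Appendix D.

**Proposition 2.** *For all $d,m$ and all sufficiently small $\mu>0$, there is a $q$ for which $\Gamma_{\rm av}(c\mu^2)\ge c\,\mu^{-4d/7}$, even with exact gradients.*

For $\varepsilon=c\mu^2$, $\sigma=1$ and $m\ge4$, we have $n^*T^*\asymp\mu^{-3-d/2-3d/(2m)}$. Proposition 2 exceeds this by a power of $\kappa$ if, for example, $m\ge42$ and $d\ge85$. We have not optimized these constants.

**4.4.3. Active constraints.** Theorems 2 and 4 and Case 1 of Theorem 3 do not use Assumption 3. The budget $\tilde O(q^Cn^*T^*)$ therefore suffices even when solutions reach the boundary of $\Theta$ and $\theta_*$ is not differentiable.

## 5. Conclusion

We have characterized the offline budget of contextual convex simulation optimization as a function of accuracy, curvature and smoothness. Up to the factors stated in Theorem 1, it is the cost of one optimization multiplied by $n^*$. Higher-order smoothness reduces $n^*$ exactly when $\varepsilon^{m-1}<\mu^{m+1}$.

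Two questions remain open within this model: the exact dependence on $q$ in the range (2), and the complexity when $q$ is smaller than $d\log(1/\lambda)$ in order. Our lower bound also relies on independent runs, so it does not apply to methods that use common random numbers.

## Appendix A. The Number of Cells

*Proof of Lemma 2.* When working at a point $x$ in Steps 1 and 2, we subtract a supporting affine function from $W$. Then $W\ge W(x)=0$, and the bodies $M$ are unchanged.

*Step 1: nearby bodies are comparable.* Let $x'=x+\xi$ with $\xi\in\frac12M_x$, so that $W(x\pm\xi)\le\eta/2$.

If $\zeta\in\frac12M_x$, then $\xi\pm\zeta\in M_x$, and hence $S_{x'}(\zeta)\le2\eta$. By convexity, $\frac14M_x\subset M_{x'}$.

If $\zeta\in M_{x'}$, then $W(x'+\zeta)+W(x'-\zeta)\le2\eta$. The point $x\pm\zeta/2$ is the midpoint of $x'\pm\zeta$ and $x-\xi$, so $S_x(\zeta/2)\le2\eta$. Hence $\frac14M_{x'}\subset M_x$.

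It follows that the sets $U_i=x_i+\frac a{17}M_{x_i}$ are disjoint. Indeed, a common point of $U_i$ and $U_j$ would give $M_{x_j}\subset16M_{x_i}$, and then $x_j-x_i\in aM_{x_i}$.

*Step 2: a thin body has many approximate subgradients.* Let

$$
Y_x=\partial_\eta W(x)=\{y:W(z)\ge W(x)+\langle y,z-x\rangle-\eta\text{ for all }z\}.
$$

Its support function is $\xi\mapsto\inf_{t>0}[W(x+t\xi)-W(x)+\eta]/t$ (Rockafellar 1970, §23). Under our normalization, this function is nonnegative.

If $\xi$ is on the boundary of $M_x$, then $W(x+\xi)\ge\eta/2$ after possibly changing the sign of $\xi$. Considering $t\le1$ and $t\ge1$ separately shows that the support function at $\xi$ is at least $\eta/2$. Therefore $Y_x-Y_x\supset\frac\eta2M_x^\circ$, where $M_x^\circ$ is the polar body.

Write $|\cdot|$ for volume. John's ellipsoid theorem gives $|M_x||M_x^\circ|\ge c$, and Rogers and Shephard (1957) give $|Y_x-Y_x|\le\binom{2d}{d}|Y_x|$. Thus $|M_x||Y_x|\ge c\eta^d$.

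*Step 3: counting.* For $\xi\in M_x$ and $y\in Y_x$,

$$
W(x+\xi)-W(x)-\langle y,\xi\rangle=S_x(\xi)-[W(x-\xi)-W(x)+\langle y,\xi\rangle]\le2\eta.
$$

Hence $y\in\partial_{3\eta}W(x+\xi)$. The disjoint sets $U_i\times Y_{x_i}$ therefore lie in

$$
\mathcal T=\{(x,y):x\in\mathcal X^+,\ y\in\partial_{3\eta}W(x)\}.
$$

On $\mathcal T$ we have $\|y\|\le C$. For fixed $y$, strong convexity confines $x$ to a ball of radius $\sqrt{6\eta}$. So $cn\eta^d\le|\mathcal T|\le C\eta^{d/2}$. ∎

## Appendix B. Learning a Cell from Inexact Solutions

We use the following property of the median of means (Minsker 2015). Let a random vector have total variance at most $v^2$, and let $0<t\le v$. From $O(v^2t^{-2}\log(1/p))$ independent copies, its mean can be estimated within distance $t$ with probability at least $1-p$, in any dimension.

*Proof of Lemma 3.* We omit $x$. For $U$ uniform on $[0,1]$, the variable $\langle G(\theta'+U(\theta-\theta')),\theta-\theta'\rangle$ has mean $f(\theta)-f(\theta')$ and variance at most $5\sigma^2\|\theta-\theta'\|^2$. Thus $O(\sigma^2(\lambda e)^{-1}\log(1/p))$ runs give an estimate $\hat D(\theta,\theta')$ of this difference with error at most $\sqrt{\lambda e}\,\|\theta-\theta'\|$.

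If $\Delta(\theta')\le e$, strong convexity bounds this error by $\sqrt{2e\Delta(\theta)}+\sqrt2\,e$. Hence

$$
|\hat D(\theta,\theta')-\Delta(\theta)|\le\tfrac12\Delta(\theta)+4e.\tag{9}
$$

Part (ii) therefore follows from part (i).

For (i), run SGD independently $O(\log(1/p))$ times, with $T=\lceil20\sigma^2/(\lambda e)\rceil$ each time. By (6) and Markov's inequality, some output $\theta'$ has gap at most $e$, except with probability $p/2$. Estimate all pairwise differences antisymmetrically, with total failure probability $p/2$. Select the output $\theta_i$ that minimizes $\max_j\hat D(\theta_i,\theta_j)$.

By (9), this maximum is at most $4e$ for $\theta'$. So $\hat D(\theta_i,\theta')\le4e$, and (9) gives $\Delta(\theta_i)\le16e$. Replace $e$ by $e/16$. ∎

*Proof of Lemma 4.* Find $\theta$ with $\Delta(\theta;x)\le e$. To test a vector $\xi$, reject it if $\|\xi\|>1$. Otherwise, use Lemma 3(ii) twice to estimate

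$$
\Sigma=\Delta(\theta;x+\xi)+\Delta(\theta;x-\xi)+3\|\xi\|^2.
$$

By (7), $S_x(\xi)\le\Sigma\le3S_x(\xi)+2e$. The estimate therefore lies in $[\frac12S_x(\xi)-8e,\ \frac92S_x(\xi)+11e]$. Accept $\xi$ if the estimate is at most $16\eta$. Then every tested vector in $M_x$ is accepted, and every accepted vector lies in $48M_x$.

We now use determinant doubling, as in Awerbuch and Kleinberg (2008). Start from $A=c\eta I$, whose columns lie in $M_x$. Test $Az$ for every $z$ in the finite set

$$
\mathcal Z=\{z\in(96d)^{-1}\mathbb Z^d:\|z\|_\infty=2\}.
$$

If some $Az$ is accepted, choose $i$ with $|z_i|=2$, replace column $i$ of $A$ by $Az$, and repeat. Each replacement doubles $|\det A|$ and keeps the columns in $48M_x$. The process thus stops after $O(\log(2/\eta))$ rounds.

At that point $Az\notin M_x$ for all $z\in\mathcal Z$. Every $z'$ with $\|z'\|_\infty=2$ has some $z\in\mathcal Z$ with $\|z-z'\|_1\le1/96$, so that $A(z-z')\in\frac12M_x$. Hence $Az'\notin\frac12M_x$, and so $M_x\subset A[-4,4]^d$. Take $A_x=A/(48d)$. ∎

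## Appendix C. The Optimal-Solution Function on a Cell

*Proof of Lemma 5.* *Step 1: rescaling.* Let $\theta_0=\theta_*(x_0)$. On $\mathcal U=\{\|u\|\le6,\ \|v\|\le1\}$, define

$$
\tilde f(u,v)=\eta^{-1}f\big(\theta_0+\sqrt\eta\,H^{-1/2}u;\ x_0+\sqrt\eta\,v\big),\qquad\tilde g=\nabla_u\tilde f.
$$

For small $s$, Assumption 3 keeps the arguments in $\Theta\times\mathcal X^+$. We have $\tilde g(0)=0$, $\nabla_u\tilde g(0)=I$, and

$$
\|D^l\tilde g\|\le\eta^{(l-1)/2}\mu^{-(l+1)/2},\qquad2\le l\le m.\tag{10}
$$

The right side is at most $s$ if $l\ge3$, and also if $l=m=2$.

For $l=2<m$, we use the argument of Glaeser (1963). For a unit vector $y\in\mathbb R^q$, the function $\varphi(t)=y^\top\nabla^2_{\theta\theta}f(\theta_0+ty;x_0)\,y$ is nonnegative on $[-\frac12,\frac12]$, and $|\varphi''|\le1$. So

$$
0\le\varphi(0)-t|\varphi'(0)|+t^2/2\qquad(0\le t\le1/2).
$$

Taking $t=\sqrt{\varphi(0)}/2$ gives $|\varphi'(0)|\le3\sqrt{\varphi(0)}$. By homogeneity, for every $y$,

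$$
|D^3_\theta f(\theta_0;x_0)[y,y,y]|\le3\|y\|_H\|y\|^2\le3\|y\|_H^3/\mu.
$$

By polarization, $\|D_u^3\tilde f(0)\|\le C\sqrt\eta/\mu\le Cs$. Third derivatives involving $v$ are at most $\sqrt\eta/\mu\le s$ directly. Together with (10), this shows in all cases that $\|D^l\tilde g\|\le Cs$ on $\mathcal U$ for $2\le l\le m$. In particular, $\frac12I\preceq\nabla^2_{uu}\tilde f\preceq2I$ on $\mathcal U$ for small $s$.

*Step 2: locating the solution.* Let $x=x_0+\sqrt\eta\,v\in x_0+M_{x_0}$. Then $\|v\|\le1$, and (8) gives $\Delta(\theta_0;x)\le\eta$. A unit step against the gradient decreases $\tilde f(0,v)$ by at least $\|\tilde g(0,v)\|-1$. Hence $\|\tilde g(0,v)\|\le2$.

It follows that $\langle\tilde g(u,v),u\rangle>0$ for $4<\|u\|\le6$. The minimizer $u(v)$ therefore has norm at most $4$ and is stationary. The Hessian bounds now give (ii).

*Step 3: polynomial approximation.* By Taylor's theorem,

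$$
\tilde g(u,v)=u+Bv+N(u,v)+R(u,v).
$$

Here $N$ is a polynomial whose homogeneous parts have degrees $2,\dots,m-1$ and norms at most $Cs$. By (10), $\|R\|\le C\eta^{(m-1)/2}\mu^{-(m+1)/2}$ on $\mathcal U$.

Put $v=Az/\sqrt\eta$. For $z\in[-1,1]^d$, Step 2 gives $\|Bv\|\le2+Cs\le3$. For complex $z$ with all $|z_i|\le2$, we therefore have $\|v\|\le4$ and $\|Bv\|\le12$.

For small $s$, the map $u\mapsto-Bv-N(u,v)$ is a $\frac12$-contraction of the complex ball $\{\|u\|\le13\}$ into itself. Its fixed point $u^\circ(z)$ is holomorphic, being a uniform limit of polynomials. For $z\in[-1,1]^d$, contraction also gives $\|u(v)-u^\circ(z)\|\le2\sup_{\mathcal U}\|R\|$.

By Cauchy's estimates, the coefficient of $z_1^{i_1}\cdots z_d^{i_d}$ in $u^\circ$ has norm at most $13\cdot2^{-i_1-\dots-i_d}$. Truncating to degree less than $K$ in each variable costs at most $C2^{-K}$ on $[-1,1]^d$. Returning to the original variables multiplies errors by $\sqrt\eta$ in the $H$-norm, which proves (i). ∎

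## Appendix D. Dependence on the Decision Dimension

*Proof of Proposition 2.* We continue the folding of Section 3.1 by repeated tensor squaring, and then hide a linear map.

*Step 1: a squaring step.* For a vector $a$ and a tensor $b$ of the same shape as $a\otimes a$, let

$$
R(a,b)=\|b-a\otimes a\|^2+\big(2\|a\|^2+\tfrac1{20}\|b\|^2-\tfrac{41}{20}\big)^2.
$$

This quartic is nonnegative, and it vanishes when $\|a\|=1$ and $b=a\otimes a$. In the direction $(\dot a,\dot b)$, the second derivatives of its two terms are at least

$$
\|\dot b\|^2-(8\|a\|^2+4\|b\|)\|\dot a\|^2
\qquad\text{and}\qquad
(16\|a\|^2+0.4\|b\|^2-16.4)\|\dot a\|^2-0.41\|\dot b\|^2.
$$

Their sum is at least $\frac12\|\dot b\|^2-27\|\dot a\|^2$. The same lower bound holds for $\|b-Ua\|^2$ when $U$ is a matrix with $\|U\|\le3$.

*Step 2: the problems.* Put $\gamma=2^{-7}$ and $\iota(u)=(1,u)/\sqrt{1+\|u\|^2}$. With $\Phi$ from Proposition 1 and a square matrix $U$ satisfying $\|U\|\le3$, define

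$$
f_U=\Phi(u;x)+\mu\Big[\|y_0-\iota(u)\|^2+\sum_{j=1}^J\gamma^jR(y_{j-1},y_j)+\gamma^{J+1}\|y_{J+1}-Uy_J\|^2\Big].
$$

The decision is $\theta=\big(u,(\gamma^{j/2}y_j/8)_{0\le j\le J+1}\big)$.

On $\Theta$, the first term in the bracket has second derivative at least $\|\dot y_0\|^2-C_3\|\dot u\|^2$. Choose the largest $k$ with $c_14^{-k}\ge(C_3+1)\mu$. Since $27\gamma\le1/4$, Step 1 leaves curvature at least $\mu\gamma^j/4$ in $y_j$. Thus $f_U$ is $\mu$-strongly convex in $\theta$.

Because $R$ is quartic, the derivatives of $f_U-\Phi$ on $\Theta$ of orders $1,\dots,m+1$ are at most $C\mu\gamma^{-J}$. Choose the largest $J$ for which this is at most $1/2$. Then Assumption 1 holds, $\gamma^J\asymp\mu$, and $2^J\asymp\mu^{-1/7}$. The minimizer is

$$
u=u_*(x),\qquad y_j(x)=\iota(u_*(x))^{\otimes2^j}\quad(j\le J),\qquad y_{J+1}=Uy_J(x),
$$

and it satisfies Assumption 3.

*Step 3: the solutions avoid small subspaces.* By Proposition 1(iii), for $x,x'\in E$,

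$$
0\le\langle y_J(x),y_J(x')\rangle\le\exp\big(-c2^J\min\{1,4^k\|x-x'\|^2\}\big).
$$

The integral over $x'\in E$ is at most $C(2^J4^k)^{-d/2}+\exp(-c2^J)\le C\mu^{4d/7}$. By the Schur test, this bounds the norm of the integral operator with this kernel. That operator has the same norm as the matrix $\int_Ey_Jy_J^\top\,d\nu$.

Let $\Gamma\le c\mu^{-4d/7}$ with $c$ small. Every subspace $L$ of dimension at most $\Gamma$ then satisfies

$$
\int_E\|P_{L^\perp}y_J(x)\|^2\,\nu(dx)\ge\nu(E)/2,\tag{11}
$$

where $P_{L^\perp}$ is the orthogonal projection onto $L^\perp$.

*Step 4: the hidden map.* Let $N$ be the dimension of $y_J$. For small $\mu$, we have $N\ge2^{2^J}\ge2\Gamma$. Draw $U$ with independent $N(0,1/N)$ entries. Then $\Pr(\|U\|>3)\le\exp(-N/2)$.

An exact gradient is determined by one product with $U$ and one with $U^\top$. Reveal all these products to the algorithm, and let $L$ and $L'$ be the spans of the vectors multiplied by $U$ and $U^\top$. By successive Gaussian conditioning, $U$ is conditionally distributed as a known matrix plus $P_{L'^\perp}\tilde UP_{L^\perp}$, where $\tilde U$ is an independent copy of $U$.

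Thus $Uy_J(x)$ has at least $N/2$ independent unknown Gaussian components, each with variance $\|P_{L^\perp}y_J(x)\|^2/N$. Among balls of a given radius, the one centered at the mean has the largest Gaussian probability. So every estimate of $Uy_J(x)$ has squared error at least $\frac14\|P_{L^\perp}y_J(x)\|^2$ with conditional probability at least $1/2$.

By (11), the expected integrated squared error in $y_{J+1}$, restricted to the event $\|U\|\le3$, is at least $\nu(E)/16-\exp(-N/2)\ge c$. By strong convexity, some admissible $U$ has expected average gap at least $c\mu\gamma^{J+1}\ge c\mu^2$. Decreasing $c$ completes the proof. ∎
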